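\documentclass[preprint,12pt]{elsarticle}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\newcommand{\bY}{\mathbf Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Exact Long-Time Sampling with Inexact Hamiltonian Flow Maps by Random Residual Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A learned flow map can step over many fast oscillations of a stiff Hamiltonian system. Its errors, however, are systematic, and the general bounds for its recursive application are lost after a few Lyapunov times.

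We show that the network's error can be removed from the law of the simulation. For oscillatory Hamiltonians with analytic forces, we construct an algorithm that evaluates the residual of a variable-timestep network at a few random times and returns an exact sample of the true time-$T$ flow plus Gaussian noise of a prescribed size $\sigma$. If the residual is at most $\delta$ in the energy-balanced norm, the expected number of evaluations per step in dimension $D$ is $\cO(\beta\sqrt D+\beta^2)$, where $\beta=\delta T/\sigma$, independently of the stiff frequencies. The order is optimal when time-dependent forces are allowed. No symplecticity or Lipschitz bound is required of the network.

After a resampling step, the simulated trajectory has, for all time, the law of a fixed perturbation of the true dynamics that preserves the microcanonical measure on an energy band. Without a uniform residual bound, the relative entropy between the path laws is controlled by the part of the training loss above the threshold $\delta$. We also prove an error estimate for this dynamics that contains no Lyapunov factor. Under an averaging hypothesis, it shows that a residual $o(\omega^{-1/2})$ suffices to reproduce the energy exchange among stiff springs on the time scale $\omega$. Plain recursion can fail with a residual of order $\omega^{-1}$, even for a symplectic map.
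\end{abstract}

\begin{keyword}
Hamiltonian systems \sep flow maps \sep long-time simulation \sep exact simulation \sep multiscale dynamics \sep deep learning
\end{keyword}
\end{frontmatter}

\section{Introduction}

Consider the oscillatory Hamiltonians
\begin{equation}\label{eq:H}
H(p,q)=\tfrac12|p|^2+\tfrac12q^T\Omega^2q+U(q),\qquad \Omega=\operatorname{diag}(\omega_1,\ldots,\omega_d),\quad \omega_j\ge0.
\end{equation}
A direct integrator needs on the order of $\omega=\max_j\omega_j$ steps per unit time. The phenomena of interest can be much slower. In the Fermi--Pasta--Ulam--Tsingou (FPUT) problem, for example, the stiff springs exchange energy over times of order $\omega$ \cite[Ch.~XIII]{HLW}.

Fang and Tsai \cite{FT} approximate the flow $\phi_t(u)$ by a generic network $\Phi(u,t)$, trained on residuals in an energy-balanced norm at microcanonical samples. They prove that a one-step error $\delta$ grows to at most $\cO(\delta e^{Mt})$, with $M$ independent of $\Omega$. This covers times of order $\log(1/\delta)$, so it requires an exponentially small $\delta$ on the exchange time scale. Their experiments run far beyond that window. The question is what can be guaranteed there.

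Existing answers need more structure or more work. Symplectic architectures \cite{SympNets} come with long-time energy estimates when the learned map is the flow of a nearby Hamiltonian \cite{SNO}. Statistical accuracy follows from hyperbolicity and $C^1$ accuracy through shadowing \cite{Park}. A Metropolis test \cite{HMC} restores the equilibrium law, but its rejections alter the dynamics. Speculative sampling \cite{DeBortoli,Kosmala} reproduces the path law of a stochastic integrator exactly, but it verifies every fine step, in parallel, with the true force.

\paragraph{Our approach}
The residual of a variable-timestep map can be evaluated at any intermediate time without integrating up to that time. We use such evaluations during the simulation and call them \emph{checks}. A few random checks give a bounded, exactly unbiased estimator of $\phi_T(u)-\Phi(u,T)$. A few copies of this estimator then give an exact sample of $\cN(\phi_T(u),\sigma^2I)$, although $\phi_T(u)$ is never computed. The accuracy of the network determines the cost, and the law of the output does not depend on it.

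The main contributions are:
\begin{enumerate}
\item \emph{Exact sampling at a stiffness-independent cost.} With $\sigma$ comparable to the residual bound, $\cO(\sqrt D)$ checks per step suffice, and the computed path has a prescribed law over an infinite horizon (Theorem~\ref{thm:main}). The one-step sampler extends to scheme residuals and to general analytic vector fields (Corollary~\ref{cor:ext}).
\item \emph{A guarantee in terms of the training loss.} For an arbitrary network, the error in the path law is controlled by a thresholded loss under the training distribution (Theorem~\ref{thm:main}(iii)).
\item \emph{A matching lower bound.} The dependence of the cost on $\delta$, $\sigma$ and $D$ is optimal for methods that access a time-dependent force by evaluation (Theorem~\ref{thm:lower}).
\item \emph{Accuracy beyond the Lyapunov time.} First integrals and time averages are controlled without any ergodicity assumption (Theorem~\ref{thm:long} and Corollary~\ref{cor:avg}). Theorem~\ref{thm:exchange} treats the slow energy exchange under an averaging hypothesis.
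\end{enumerate}

\paragraph{Why add noise?}
Theorem~\ref{thm:lower} shows that the cost diverges as $\sigma\to0$, so some perturbation must remain. We replace an unknown systematic perturbation by a known one that preserves the invariant measure. A systematic error $\delta$ can move a first integral by $n\delta$ in $n$ steps, whereas the noise moves it by $\cO(\sigma\sqrt n)$. Adding noise alone, as in probabilistic integrators \cite{Conrad}, leaves the systematic error in place.

The construction draws on several known ideas. Monte Carlo integration of a defect underlies the optimal randomized ODE solvers of \cite{Kacewicz,HM}, and branching representations of ODE solutions appear in \cite{PP}. Poisson products are used for exact simulation in \cite{Wagner,BR}, and belong to the theory of Bernoulli factories \cite{NP}. The closest sampling result is first-order rejection sampling \cite{FORS}, whose version in \cite{FORS2} samples Gaussian tilts from stochastic gradients up to a prescribed total variation error. Exact Gaussian tilting is studied in \cite{Tilt}. Our resampling step is that of the proximal sampler \cite{LST,KVZ}. To our knowledge, exact correction of a learned flow map without resolving the fast time scale has not been obtained before.

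\section{Residual checks and exact sampling}

\subsection{Energy-balanced variables}

Following \cite{FT}, let $\tilde\Omega=\operatorname{diag}(\max\{\omega_j,1\})$ and $u=(p,\tilde\Omega q)\in\R^D$, where $D=2d$. The Euclidean norm $|u|$ is then the energy-balanced norm. The equations of \eqref{eq:H} become
\begin{equation}\label{eq:ode}
\dot u=Au+N(u),\qquad
A=\begin{pmatrix}0&-\tilde\Omega\\ \tilde\Omega&0\end{pmatrix},\qquad
N(u)=\begin{pmatrix}(\tilde\Omega^2-\Omega^2)q-\nabla U(q)\\0\end{pmatrix}.
\end{equation}
The matrix $e^{tA}$ is orthogonal and can be applied in $\cO(D)$ operations. Fix an energy band $\cE=\{|H-H_0|\le\Delta H\}$ of positive volume, and let $\mu$ be the uniform probability measure on $\cE$. The flow preserves $\mu$.

\begin{assumption}[Analytic force]\label{ass:force}
The band lies in a closed ball $\cB$. For some $r,L>0$, the map $N$ is holomorphic near the set $\{v+w:v\in\cB,\ w\in\mathbb C^D,\ |w|\le r\}$, and $\|DN\|\le L$ on this set.
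\end{assumption}

Both $\tilde\Omega^{-1}$ and $(\tilde\Omega^2-\Omega^2)\tilde\Omega^{-1}$ have norm at most one. Hence $r$ and $L$ are independent of $\Omega$ whenever $U$ is a polynomial and $\cB$ is independent of $\Omega$. This is the case for FPUT.

\begin{assumption}[Learned map]\label{ass:net}
The map $\Phi:\cE\times[0,T]\to\cB$ is measurable, is absolutely continuous in $t$, and satisfies $\Phi(u,0)=u$.
\end{assumption}

The range condition can be enforced by projecting the output onto $\cB$. Define the residual and, for a threshold $\delta\ge0$, the thresholded loss
\begin{equation}\label{eq:loss}
R=\partial_t\Phi-A\Phi-N(\Phi),\qquad
\mathcal R_\delta[\Phi]=\frac1{2T}\int_\cE\int_0^T\bigl(|R(u,t)|-\delta\bigr)_+^2\,dt\,d\mu(u).
\end{equation}
For $\delta=0$ this is the energy-balanced loss of \cite{FT}, formed with the ODE residual.

A \emph{check} consists of at most one evaluation of $(\Phi,\partial_t\Phi)$ and two evaluations of $N$, one of which may be at a complex point. Exactness refers to real arithmetic with exact draws from standard distributions.

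\subsection{The reference chain}

For $\sigma>0$, the dynamics to be sampled is
\begin{equation}\label{eq:ref}
x_j=\phi_T(u_j),\qquad v_j\sim\cN(x_j,\sigma^2I),\qquad
u_{j+1}\sim\cN(v_j,\sigma^2I)\ \text{conditioned on }\cE.
\end{equation}
Away from the boundary of the band, this is essentially the exact flow followed by centered noise of covariance $2\sigma^2I$. If $x_j\sim\mu$, the last distribution in \eqref{eq:ref} is the conditional law of $x_j$ given $v_j$. Therefore $\mu$ is invariant. The transition density is bounded below on $\cE\times\cE$, so $\mu$ is the only invariant law and attracts every initial law. The definition involves no network.

\subsection{The main result}

Put
\begin{equation}\label{eq:b}
b(t)=\delta\,\frac{e^{2Lt}-1}{2L},\qquad b=b(T)\le\delta Te^{2LT}.
\end{equation}
Let $R^\delta$ be the projection of $R$ onto the ball of radius $\delta$. For a given $u$, consider the correction equation
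\begin{gather}
c(t)=\int_0^tG(t,s,c(s))\,ds,\label{eq:volterra}\\
G(t,s,w)=e^{(t-s)A}\bigl[N(\Phi(u,s)+w)-N(\Phi(u,s))-R^\delta(u,s)\bigr].\label{eq:G}
\end{gather}
Algorithm~\ref{alg} samples around $\Phi(u,T)+c(T)$ without solving this equation.

\begin{algorithm}[ht]
\caption{One checked step}\label{alg}
\begin{algorithmic}
\Require state $u\in\cE$, learned map $\Phi$, threshold $\delta$, noise level $\sigma$
\State Step 1: \textbf{Checked prediction.}
\State apply Lemma~\ref{lem:gauss} to copies of $Y(T)/\sigma$ from Lemma~\ref{lem:tree}, obtaining $X\sim\cN(c(T)/\sigma,I)$
\State set $v=\Phi(u,T)+\sigma X$
\State Step 2: \textbf{Return to the band.}
\State return a draw from $\cN(v,\sigma^2I)$ conditioned on $\cE$, using Lemma~\ref{lem:band}
\end{algorithmic}
\end{algorithm}

\begin{thm}[Exact sampling from an inexact flow map]\label{thm:main}
Let Assumptions~\ref{ass:force} and \ref{ass:net} hold, and suppose $b\le r/6$.
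\begin{enumerate}
\item[(i)] For every $u\in\cE$, Step 1 evaluates $\Phi(u,T)$ once and makes, in expectation, at most
\begin{equation}\label{eq:cost}
700\,e^{2LT}\Bigl(\frac{b\sqrt D}{\sigma}+\frac{b^2}{\sigma^2}\Bigr)
\end{equation}
checks.
\item[(ii)] If $|R(u,t)|\le\delta$ for almost every $t$, then Step 1 returns an exact sample of $\cN(\phi_T(u),\sigma^2I)$. If this holds for all $u\in\cE$, the infinite sequence generated by Algorithm~\ref{alg} has exactly the law of the reference chain.
\item[(iii)] For any $\Phi$, let $\mathbb P_n$ and $\widehat{\mathbb P}_n$ be the laws of $(u_0,\ldots,u_n)$ under \eqref{eq:ref} and under Algorithm~\ref{alg}, with a common initial law bounded by $\kappa\mu$. Then
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_n\,\|\,\widehat{\mathbb P}_n)\le\kappa\,n\,T^2e^{2LT}\,\frac{\mathcal R_\delta[\Phi]}{\sigma^2}.
\end{equation}
\end{enumerate}
\end{thm}

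The exponentials involve a single step $T$. They contain neither the horizon $nT$ nor the frequencies. When $\sigma\gg b\sqrt D$, most steps make no check at all.

Part (iii) removes the need for a certified uniform bound. With $\delta=0$ there are no checks, and \eqref{eq:KL} is useful only for $n\ll\sigma^2/\mathcal R_0$. Suppose that, under the training distribution, $|R|$ exceeds $s$ with probability at most $2e^{-s^2/\delta_0^2}$ for every $s$. Integration gives $\mathcal R_\delta\le\delta_0^2e^{-\delta^2/\delta_0^2}$. With $\sigma=\delta\ge\delta_0$, Pinsker's inequality then shows that $\cO(\sqrt D)$ checks per step keep the entire path law accurate for $n\ll\exp(\delta^2/\delta_0^2)$.

\subsection{Scheme residuals and general vector fields}

The one-step sampler needs only an equation of the form \eqref{eq:volterra}. This gives two extensions.

\begin{cor}\label{cor:ext}
(a) Let $\Psi_h(v)=Sv+hN_h(v)$ be a one-step scheme, where $\|S^k\|\le\Lambda$ for all $k\ge0$ and $N_h$ satisfies Assumption~\ref{ass:force}. Let $T/h$ be an integer. Suppose the scheme residual
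\[
R_h(u,t)=h^{-1}\bigl(\Phi(u,t+h)-\Psi_h(\Phi(u,t))\bigr)
\]
has norm at most $\delta$ at $t=0,h,\ldots,T-h$. Replace $(\delta,L)$ by $(\Lambda\delta,\Lambda L)$ in \eqref{eq:b} and \eqref{eq:cost}. If $b\le r/6$, then $\cN(\Psi_h^{T/h}(u),\sigma^2I)$ can be sampled exactly with the expected number of checks \eqref{eq:cost}.

(b) Let $\dot u=f(u)$ be any analytic ODE. Suppose that $f$ and $\Phi$ are holomorphic in the state near the complex $r$-neighborhood of the path $\Phi(u,[0,T])$, that $\Phi$ is $C^1$ there, and that $\Phi(v,0)=v$. Suppose the backward residual
\[
R^{\leftarrow}(v,t)=D_v\Phi(v,t)f(v)-\partial_t\Phi(v,t)
\]
has norm at most $\delta$ on that neighborhood for $0\le t\le T$, where $\delta T\le r/12$. Then $\cN(\phi_T(u),\sigma^2I)$ can be sampled exactly with at most $C(\beta\sqrt D+\beta^2)$ expected evaluations of $\Phi$ and $R^\leftarrow$, besides that of $\Phi(u,T)$. Here $\beta=\delta T/\sigma$ and $C$ is an absolute constant.
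\end{cor}

In (a), a check uses $R_h$ in place of $R$, and the cost does not depend on the number $T/h$ of fine steps. For velocity Verlet with $h\|\tilde\Omega\|\le1$, the powers of $S$ are explicit and $\Lambda=2/\sqrt3$. Part (b) allows noncanonical systems and position-dependent frequencies. It asks more of the network, since the admissible radius $r$ may shrink with the stiffness.

\subsection{The number of checks is optimal}

The proof of Theorem~\ref{thm:main}(i) and of the one-step statement in (ii) allows $N$ to depend measurably on $t$. This class contains the forced Hamiltonian systems $\dot u=g(t)$, for which $\Phi(u,t)=u$ has residual $-g$.

\begin{thm}[Lower bound]\label{thm:lower}
Suppose a randomized algorithm evaluates $g:[0,T]\to\R^D$ at adaptively chosen times and returns an exact sample of $\cN(\int_0^Tg\,dt,\sigma^2I)$ for every piecewise constant $g$ with $|g|\le\delta$. Then the supremum over $g$ of its expected number of evaluations is at least $\frac13(\beta\sqrt D+\beta^2)$, where $\beta=\delta T/\sigma$.
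\end{thm}

The proof is in \ref{app:lower}. The bound matches \eqref{eq:cost} when $LT=\cO(1)$. It does not exclude faster methods that exploit a particular autonomous system.

\section{Algorithms for one step}

\subsection{A bounded unbiased estimator of the correction}

\begin{lem}\label{lem:tree}
Let $G(t,s,w)$ be measurable, holomorphic in $w$ near the complex ball $|w|\le r$, and real for real $w$. Suppose that on this ball
\[
|G(t,s,0)|\le\delta,\qquad |G(t,s,w)-G(t,s,0)|\le L|w|,
\]
and that $b(T)\le r/6$. Then \eqref{eq:volterra} has a unique solution with $|c|\le r/2$. For $t\le T$ one can draw a random vector $Y(t)$ with
\[
\E Y(t)=c(t),\qquad |Y(t)|\le b(t),
\]
using a random tree whose expected number of nodes is at most $e^{2Lt}$. Each node evaluates $G(t',s,\cdot)$ at no more than two points, for one pair $(t',s)$.
\end{lem}

\begin{proof}
If $b(t)=0$, take $Y(t)=0$. Otherwise note that $b'=\delta+2Lb$, and draw $s\in(0,t)$ with density $b'(s)/b(t)$. With probability $\delta/b'(s)$, return
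\[
Y(t)=b(t)\,G(t,s,0)/\delta.
\]
With the remaining probability $2Lb(s)/b'(s)$, draw $k\ge1$ with probability $2^{-k}$. Recursively draw independent copies $Y_1,\ldots,Y_k$ of $Y(s)$, and draw independent uniform points $\zeta_1,\ldots,\zeta_k$ on the unit circle. Set
\[
w=\frac{r}{k\,b(s)}\sum_{j=1}^k\zeta_jY_j,\qquad
\Theta=\frac1{k!}\Bigl(\frac{k\,b(s)}r\Bigr)^k\operatorname{Re}\Bigl[\bar\zeta_1\cdots\bar\zeta_k\bigl(G(t,s,w)-G(t,s,0)\bigr)\Bigr],
\]
and return $Y(t)=b(t)\,2^{k-1}\Theta/(Lb(s))$.

\emph{Size of the tree.} A branching node has two children on average. The function $e^{2Lt}$ satisfies
\[
e^{2Lt}=1+\frac1{b(t)}\int_0^t4L\,b(s)\,e^{2Ls}\,ds.
\]
By induction, it bounds the expected number of nodes in any finite number of generations. The tree is therefore almost surely finite and has the stated expected size.

\emph{Boundedness.} We induct upward from the leaves, where the bound is immediate. If $|Y_j|\le b(s)$ for all $j$, then $|w|\le r$. Since $k^k/k!\le e^{k-1}$ and $e\,b(s)/r\le1/2$,
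\[
|\Theta|\le Lb(s)\bigl(e\,b(s)/r\bigr)^{k-1}\le Lb(s)\,2^{1-k}.
\]
Hence $|Y(t)|\le b(t)$.

\emph{Mean.} Averaging over the phases extracts the coefficient of $\zeta_1\cdots\zeta_k$, so
\[
\E[\Theta\mid s,k,Y_1,\ldots,Y_k]=\tfrac1{k!}D_w^kG(t,s,0)[Y_1,\ldots,Y_k].
\]
Let $\bar c(t)=\E Y(t)$. The children are independent and the expression is multilinear. The sampling probabilities cancel the weights, leaving
\[
\bar c(t)=\int_0^t\sum_{k\ge0}\frac1{k!}D_w^kG(t,s,0)[\bar c(s),\ldots,\bar c(s)]\,ds=\int_0^tG(t,s,\bar c(s))\,ds.
\]
Cauchy's estimate makes $G$ Lipschitz in $w$ on $|w|\le r/2$, and Gr\"onwall's inequality gives uniqueness.
\end{proof}

\subsection{From an unbiased estimator to an exact Gaussian}

\begin{lem}\label{lem:gauss}
Let $\nu$ be an unknown law on $\R^D$ with mean $m$, supported in a ball $|y|\le b_0$ of known radius. An exact sample of $\cN(m,I)$ can be produced from at most $700(b_0\sqrt D+b_0^2)$ independent draws from $\nu$ in expectation. The expected arithmetic cost is $\cO(D\log(2+b_0))$ per draw, plus $\cO(D)$.
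\end{lem}

The proof is in \ref{app:gauss}. It writes the tilt $e^{\ip mx}$ as the mean of a Poisson product and generates the draws from $\nu$ before the point $x$. Integrating out $x$ weights each list of draws by a sum over matchings. After one constant coordinate is appended, all terms of this sum are nonnegative, and the weighted law can be generated directly from single draws and pairs. This avoids a rejection rate that would be exponential in $b_0^2$.

\subsection{Return to the energy band}

Let $\ell(v)$ be a lower bound for $\operatorname{dist}(v,\cE)$. With $P$ the projection onto $\cB$, one choice is
\[
\ell(v)=\max\Bigl\{|v-Pv|,\ \frac{(|H(Pv)-H_0|-\Delta H)_+}{\max_\cB|\nabla H|}\Bigr\}.
\]
Propose $u'\sim\cN(v,s^2I)$, where $s^2=\sigma^2/(1-1/D)$. Accept it with probability
\[
\one_\cE(u')\exp\Bigl(-\frac{|u'-v|^2-\ell(v)^2}{2D\sigma^2}\Bigr),
\]
and repeat until a proposal is accepted.

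\begin{lem}\label{lem:band}
The output has law $\cN(v,\sigma^2I)$ conditioned on $\cE$. Along the reference chain with initial law at most $\kappa\mu$, the expected number of proposals per step is at most
\[
\frac{2\kappa}{|\cE|}\int_{\R^D}e^{-\ell(v)^2/(2D\sigma^2)}\,dv.
\]
\end{lem}

\begin{proof}
The accepted density is proportional to $\one_\cE(u')e^{-|u'-v|^2/(2\sigma^2)}$. Let $Z(v)$ be the integral of this function. A proposal is accepted with probability $(2\pi s^2)^{-D/2}e^{\ell(v)^2/(2D\sigma^2)}Z(v)$. The density of $v_j$ is at most $\kappa(2\pi\sigma^2)^{-D/2}Z(v)/|\cE|$. Integrate the quotient of the second expression by the first, and use $(s/\sigma)^D\le2$.
\end{proof}

For $\sigma\le1$ this bound is controlled by $\kappa$, $D$, $\cB$ and $|\cE|$ alone, and it tends to $2\kappa$ as $\sigma\to0$. Step 2 evaluates only $H$.

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:ext}}

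\begin{proof}[Proof of Theorem~\ref{thm:main}]
The kernel \eqref{eq:G} satisfies the hypotheses of Lemma~\ref{lem:tree}, and each node costs one check. Apply Lemma~\ref{lem:gauss} with $b_0=b/\sigma$. Whether a further tree is requested is decided before that tree is drawn, so Wald's identity gives (i).

The output of Step 1 has law $\cN(x(T),\sigma^2I)$, where $x(t)=\Phi(u,t)+c(t)$. Differentiating \eqref{eq:volterra} gives
\[
\dot x=Ax+N(x)+R-R^\delta,\qquad x(0)=u.
\]
Both $x(t)$ and $\phi_t(u)$ lie in the convex set of Assumption~\ref{ass:force}. Since $A$ is skew-symmetric, Gr\"onwall's inequality yields
\begin{equation}\label{eq:bias}
|x(T)-\phi_T(u)|\le e^{LT}\int_0^T(|R(u,t)|-\delta)_+\,dt.
\end{equation}
This proves (ii), because Step 2 is the same as in \eqref{eq:ref}.

By data processing, the relative entropy between the two transition laws from $u$ is at most $|x(T)-\phi_T(u)|^2/(2\sigma^2)$. The chain rule averages this quantity under the law of $u_j$ in the \emph{reference} chain. That law is at most $\kappa\mu$ for every $j$. Now \eqref{eq:bias} and the Cauchy--Schwarz inequality give (iii).
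\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
(a) Write $\Phi_k=\Phi(u,kh)$. The errors $c_k=\Psi_h^k(u)-\Phi_k$ satisfy
\[
c_{k+1}=Sc_k+h\bigl[N_h(\Phi_k+c_k)-N_h(\Phi_k)-R_h(u,kh)\bigr].
\]
For $k=\lfloor s/h\rfloor<\lfloor t/h\rfloor$, let $G(t,s,w)$ be $S^{\lfloor t/h\rfloor-1-k}$ applied to the bracket, with $w$ in place of $c_k$. Set $G=0$ otherwise. Induction on $k$ shows that the solution of \eqref{eq:volterra} is $c(t)=c_{\lfloor t/h\rfloor}$. Apply Lemmas~\ref{lem:tree} and \ref{lem:gauss}.

(b) Differentiating $\Phi(\phi_s(u),t-s)$ in $s$ shows that $c(t)=\phi_t(u)-\Phi(u,t)$ solves \eqref{eq:volterra} with
\[
G(t,s,w)=R^\leftarrow(\Phi(u,s)+w,\,t-s),
\]
as long as $|c|\le r$. The equation itself gives $|c(t)|\le\delta t\le r/12$, so it holds on all of $[0,T]$. By the Schwarz lemma we may take $L=2\delta/r$. Then $2LT\le1/3$ and $b\le e^{1/3}\delta T\le r/6$, and the two lemmas apply.
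\end{proof}

\section{Long-time behavior}

We now compare the reference chain with the deterministic flow. By Theorem~\ref{thm:main}(ii), the results hold for the computed trajectory whenever $|R|\le\delta$. Throughout this section $u_0\sim\mu$, and $\|\cdot\|_2$ is the root mean square norm. We allow $\sigma=0$, meaning $u_{j+1}=\phi_T(u_j)$.

\subsection{Error accumulation without a Lyapunov factor}

For a possibly vector-valued $F\in L^2(\mu)$, define
\[
\hat F(v)=\E[F(x_0)\mid v_0=v],\qquad V_\sigma(F)=\E|F(x_0)-\hat F(v_0)|^2.
\]
Given $v_0$, the states $x_0$ and $u_1$ are independent and have the same law. Hence, for $F$ Lipschitz on $\cE$,
\begin{equation}\label{eq:V}
V_\sigma(F)=\tfrac12\E|F(x_0)-F(u_1)|^2\le\operatorname{Lip}(F)^2\,\E\bigl|x_0-\E[x_0\mid v_0]\bigr|^2\le\operatorname{Lip}(F)^2D\sigma^2.
\end{equation}
Also $V_\sigma(F)\le\|F\|_2^2$. By density, $V_\sigma(F)\to0$ as $\sigma\to0$ for every $F\in L^2(\mu)$.

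\begin{thm}[Square-root accumulation]\label{thm:long}
For any $F_0,\ldots,F_n\in L^2(\mu)$,
\begin{equation}\label{eq:long}
\|F_n(u_n)-F_0(u_0)\|_2\le\sum_{j=0}^{n-1}\|F_{j+1}\circ\phi_T-F_j\|_2+2\Bigl(\sum_{j=1}^nV_\sigma(F_j)\Bigr)^{1/2}.
\end{equation}
\end{thm}

\begin{proof}
We use a forward--backward martingale decomposition, in the manner of Lyons and Zheng \cite{LZ}. Write
\[
F_{j+1}(u_{j+1})-F_j(u_j)=\bigl[F_{j+1}(x_j)-F_j(u_j)\bigr]+M_j^+-M_j^-,
\]
where
\[
M_j^+=F_{j+1}(u_{j+1})-\hat F_{j+1}(v_j),\qquad M_j^-=F_{j+1}(x_j)-\hat F_{j+1}(v_j).
\]
Since $u_j\sim\mu$, the brackets contribute at most the first sum in \eqref{eq:long}.

The sequence $u_0,x_0,v_0,u_1,\ldots$ is Markov. Thus $M_j^+$ has mean zero given everything up to $v_j$, and $M_j^-$ has mean zero given everything from $v_j$ onward. Each of the two families is therefore orthogonal, and
\begin{equation}\label{eq:mart}
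\Bigl\|\sum_jM_j^+\Bigr\|_2^2=\Bigl\|\sum_jM_j^-\Bigr\|_2^2=\sum_jV_\sigma(F_{j+1}).
\end{equation}
The triangle inequality completes the proof.
\end{proof}

The first term in \eqref{eq:long} concerns only the exact flow. Any Lipschitz description of the dynamics with a small total defect therefore transfers to the simulation while $nD\sigma^2\ll1$.

\begin{cor}[First integrals and time averages]\label{cor:avg}
Every Lipschitz first integral $F$ satisfies
\[
\|F(u_n)-F(u_0)\|_2\le2\operatorname{Lip}(F)\,\sigma\sqrt{Dn}.
\]
For any $F\in L^2(\mu)$, let $\bar F(u)$ be the infinite-time average of $F$ along the exact orbit $(\phi_{jT}(u))_{j\ge0}$. Then
\[
\Bigl\|\frac1n\sum_{j=0}^{n-1}F(u_j)-\bar F(u_0)\Bigr\|_2\le\epsilon_F(n)+2\sqrt{nV_\sigma(\bar F)},
\]
where $\epsilon_F(n)\to0$ and $\epsilon_F$ does not depend on $\sigma$.
\end{cor}

\begin{proof}
The first claim follows from \eqref{eq:V} and \eqref{eq:long}. For the second, \eqref{eq:long} gives $\|\bar F(u_j)-\bar F(u_0)\|_2\le2\sqrt{nV_\sigma(\bar F)}$ for $j\le n$. For $\chi\in L^2(\mu)$, telescoping and \eqref{eq:mart} give
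\[
\Bigl\|\sum_{j<n}\bigl(\chi(x_j)-\chi(u_j)\bigr)\Bigr\|_2\le(2+2\sqrt n)\|\chi\|_2.
\]
We may therefore take
\[
\epsilon_F(n)=\inf_\chi\bigl\{\|F-\bar F-(\chi\circ\phi_T-\chi)\|_2+4n^{-1/2}\|\chi\|_2\bigr\}.
\]
This tends to zero because $F-\bar F$ is an $L^2$ limit of coboundaries, by the mean ergodic theorem.
\end{proof}

Thus, for $1\ll n\ll1/V_\sigma(\bar F)$, the simulation reproduces the time average of the true orbit \emph{from the same initial state}. The flow may be integrable, chaotic or mixed.

\subsection{Energy exchange among stiff springs}

Consider
\begin{equation}\label{eq:fput}
H=\tfrac12|p_s|^2+\tfrac12|p_f|^2+\tfrac12\omega^2|q_f|^2+U(q_s,q_f).
\end{equation}
Here $U\ge0$ is a fixed polynomial that tends to infinity with $|q_s|$, uniformly for bounded $q_f$. The FPUT Hamiltonian has this form. Fix $T$, $H_0$ and $\Delta H$, and suppose $|\cE|$ stays bounded below as $\omega\to\infty$.

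Write $y=(p_s,q_s)$ and $z=\omega q_f+ip_f$. The energy of the $k$th stiff spring is $I_k=|z_k|^2/2$, and $I=\sum_kI_k$. Let $\varphi_t$ be the flow of the slow Hamiltonian $H_s(y)=\frac12|p_s|^2+U(q_s,0)$. Let $B(y)=\nabla_{q_f}^2U(q_s,0)$, and let $\bar B(y)$ be the infinite-time average of $B$ along $\varphi_t(y)$.

\begin{assumption}[Regular slow averages]\label{ass:avg}
On each sublevel set of $H_s$, the function $\bar B$ is an $L^2$ limit of $C^1$ first integrals of $\varphi_t$ with values in the real symmetric matrices.
\end{assumption}

This holds if the slow flow is ergodic on almost every energy level, since $\bar B$ is then a function of $H_s$. No mixing rate is needed. We do not verify the assumption for the FPUT chain, and only the second assertion below uses it.

\begin{thm}[Slow energy exchange]\label{thm:exchange}
For \eqref{eq:fput}, there is a constant $C$ independent of $\omega$, $\sigma$ and $n$ such that
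\[
\|I(u_n)-I(u_0)\|_2\le C\bigl(\omega^{-1}+n\omega^{-2}+\sigma\sqrt n\bigr).
\]
If Assumption~\ref{ass:avg} holds and $\sigma^2\omega\to0$ as $\omega\to\infty$, then for every $\tau>0$
\begin{equation}\label{eq:exchange}
\max_{nT\le\tau\omega}\Bigl\|z(u_n)-e^{-i\omega nT}\exp\Bigl(-\frac{inT}{2\omega}\bar B(y(u_0))\Bigr)z(u_0)\Bigr\|_2\longrightarrow0.
\end{equation}
In particular, $\max_{nT\le\tau\omega}\|I_k(u_n)-I_k(\phi_{nT}(u_0))\|_2\to0$ for every stiff spring $k$.
\end{thm}

The proof is in \ref{app:exchange}. The case $\sigma=0$ is an averaging theorem of Anosov type \cite{Anosov}. Taking $\sigma=\delta$ in Theorem~\ref{thm:main}, we conclude that a residual $\delta=o(\omega^{-1/2})$ and a bounded expected number of checks per step reproduce the exchange.

\paragraph{Comparison with plain recursion}
Fix $\alpha>0$, and let $\Phi$ be the exact flow of $H+\frac\alpha2q_{f,1}^2$. This map is symplectic, and its residual is $\cO(\alpha/\omega)$. Apply \eqref{eq:exchange} with $\sigma=0$ to the modified Hamiltonian, on a sublevel set containing $\cE$. The iterates of $\Phi$ then follow the averaged dynamics with the matrix $\bar B+\alpha e_1e_1^T$.

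That dynamics conserves $|z|^2$ and $z^*\bar Bz+\alpha|z_1|^2$. Hence $I_1$ changes by at most $2\|\bar B\|I/\alpha$, and for large $\alpha$ the first spring is cut off from the exchange. A residual bound of order $\omega^{-1}$ is therefore insufficient for plain recursion, even with a symplectic architecture.

\section{Conclusion}

The residual of a variable-timestep flow map contains enough information to remove the network's error from the law of a simulation. The required number of checks is independent of the stiff frequencies, and its order is optimal in the evaluation model. The resulting dynamics preserves the microcanonical measure on the energy band for all time, and its first integrals obey a square-root error law. For a network with no certified bound, only the part of the training loss above the threshold affects the path law.

The results have several limitations. Exactness holds for the noisy dynamics \eqref{eq:ref}, and individual chaotic trajectories still separate from the deterministic ones. The force must be analytic and available during the simulation, including at complex arguments. The exchange statement \eqref{eq:exchange} is conditional on Assumption~\ref{ass:avg}. Finally, the constants are not optimized and we report no numerical experiments, so the stiffness at which checking becomes cheaper than direct integration remains to be measured.

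\appendix

\section{Proof of the Gaussian sampling lemma}\label{app:gauss}

We prove Lemma~\ref{lem:gauss}, assuming $b_0>0$. Append the constant coordinate $b_0$ to every draw, and delete the corresponding coordinate from the final output. We keep the notation $\nu$ and $m$. The dimension is now $D'=D+1$, and with $a=\sqrt2\,b_0$ any two draws satisfy
\[
|Y|\le a,\qquad 0\le\ip Y{Y'}\le a^2.
\]
Let $\gamma$ and $\gamma_2$ be the densities of $\cN(0,I)$ and $\cN(0,4I)$. Set
\[
\varrho=12(a+\sqrt{D'}),\qquad \mathcal S=\{|x|\le\varrho\},\qquad
\lambda=2a\varrho,\qquad \lambda(x)=2a\max\{|x|,\varrho\}.
\]
For $x\notin\mathcal S$ we have $\frac38|x|-4a\ge4\sqrt{D'}$, and hence
\begin{equation}\label{eq:tail}
\frac{\gamma(x)}{\gamma_2(x)}\,e^{4a|x|}=2^{D'}e^{-3|x|^2/8+4a|x|}\le1.
\end{equation}

\emph{Step 1: splitting the target.}
Let $\mathsf P_l$ be the law of a list $\bY=(Y_1,\ldots,Y_K)$ of independent draws whose length $K$ is Poisson with mean $l$. Put
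\[
w_l(\bY,x)=\prod_{j=1}^K\Bigl(1+\frac{\ip{Y_j}x}l\Bigr).
\]
For every $l>0$, the mean of $w_l(\bY,x)$ under $\mathsf P_l$ is $e^{\ip mx}$. The density of $\cN(m,I)$ is therefore $e^{-|m|^2/2}(p_1+p_2)$, where
\begin{align*}
p_1(x)&=\one_{\mathcal S}(x)\,\gamma(x)\int\one_{\{K\le3\lambda\}}\,w_\lambda(\bY,x)\,\mathsf P_\lambda(d\bY),\\
p_2(x)&=\gamma(x)\int\one_{\{x\notin\mathcal S\text{ or }K>3\lambda\}}\,w_{\lambda(x)}(\bY,x)\,\mathsf P_{\lambda(x)}(d\bY).
\end{align*}
Every factor of the products that contribute here lies in $[\frac12,\frac32]$.

We construct two trials. Trial $i$ either fails or returns a point, with sub-probability density $\frac12e^{-|m|^2/2}p_i$. The sampler chooses a trial by a fair coin and repeats until a point is returned. Each attempt succeeds with probability $1/4$, and the output has law $\cN(m,I)$.

\emph{Step 2: pairs.}
Both trials begin by drawing a Poisson number, with mean $a^2/2$, of independent pairs $(Y,Y')$. Each pair is retained with probability $\ip Y{Y'}/a^2$. The retained pairs form a Poisson process with intensity $\frac12\ip y{y'}\nu(dy)\nu(dy')$, whose total mass is $|m|^2/2$. The event $E_0$ that no pair is retained thus has probability $e^{-|m|^2/2}$.

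\emph{Step 3: the first trial.}
Draw a list from $\mathsf P_\lambda$, add the members of the retained pairs, and shuffle uniformly. The result $\bY$ is a Gauss--Poisson process in the sense of \cite{MW}. The outcomes with $k$ pairs and $K-2k$ single draws have weight
\[
e^{-\lambda-|m|^2/2}\,\frac{\lambda^{K-2k}}{(K-2k)!\,2^kk!}\,\prod_{\text{pairs}}\ip{Y_i}{Y_j}
\]
relative to $\nu^{\otimes K}$ before shuffling. There are $K!/((K-2k)!\,2^kk!)$ matchings with $k$ edges on $K$ labels. After shuffling, the law of $\bY$ is therefore $e^{-|m|^2/2}Z(\bY)\,\mathsf P_\lambda(d\bY)$, where
\[
Z(\bY)=\sum_{\text{matchings }M}\ \prod_{\{i,j\}\in M}\frac{\ip{Y_i}{Y_j}}{\lambda^2}
=\int\gamma(x)\,w_\lambda(\bY,x)\,dx.
\]
The last equality is Wick's formula for Gaussian moments. The event $E_0$ corresponds to the empty matching, which contributes the term $1$ to $Z$.

Declare failure if $K>3\lambda$. Otherwise draw $x'\sim\gamma_2$ and set
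\[
\theta=\one_{\{x'\notin\mathcal S\}}\,\gamma(x')\,w_\lambda(\bY,x')/\gamma_2(x').
\]
Since $|w_\lambda(\bY,x')|\le e^{3a|x'|}$, inequality \eqref{eq:tail} gives $|\theta|\le1$. Continue with probability $(1-\theta)/2$ on $E_0$, and with probability $1/2$ off $E_0$. The surviving lists have sub-probability law
\[
\tfrac12e^{-|m|^2/2}\bigl(Z(\bY)-\E[\theta\mid\bY]\bigr)\mathsf P_\lambda(d\bY)
=\tfrac12e^{-|m|^2/2}\Bigl(\int_{\mathcal S}\gamma\,w_\lambda(\bY,\cdot)\Bigr)\mathsf P_\lambda(d\bY)
\]
on $\{K\le3\lambda\}$. Return a point with density proportional to $\one_{\mathcal S}\,\gamma\,w_\lambda(\bY,\cdot)$. The output of the trial has sub-probability density $\frac12e^{-|m|^2/2}p_1$. The number $Z(\bY)$ is never computed.

\emph{Step 4: the second trial.}
Declare failure unless $E_0$ occurs. Draw $x$ from $\frac12(\gamma+\gamma_2)$, and then draw $\bY\sim\mathsf P_{3\lambda(x)}$. Return $x$ with probability
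\[
\one_{\{x\notin\mathcal S\text{ or }K>3\lambda\}}\,\frac{\gamma(x)}{\gamma(x)+\gamma_2(x)}\,e^{2\lambda(x)}\,3^{-K}\,w_{\lambda(x)}(\bY,x).
\]
This number is at most one. Indeed, $3^{-K}w_{\lambda(x)}\le2^{-K}$. For $x\in\mathcal S$ and $K>3\lambda$ we use $e^2<8$, and for $x\notin\mathcal S$ we use \eqref{eq:tail}. Since $d\mathsf P_l/d\mathsf P_{3l}=e^{2l}3^{-K}$, the output has sub-probability density $\frac12e^{-|m|^2/2}p_2$.

\emph{Step 5: cost.}
Either trial uses at most $a^2+6a(\varrho+2\sqrt{D'})=73a^2+84a\sqrt{D'}$ draws in expectation. The mean number of attempts is four. By Wald's identity, the expected total is at most $584b_0^2+672b_0\sqrt D$.

It remains to sample the explicit density at the end of Step 3, which needs no further draws from $\nu$. On $\mathcal S$, the function $W=\log w_\lambda(\bY,\cdot)$ is concave, and $K\le3\lambda$ gives
\[
|\nabla W|\le6a\le\varrho/2,\qquad \|\nabla^2W\|\le12a^2/\lambda\le1/2.
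\]
Starting from $0$, a total of $\cO(\log(2+a))$ iterations of $\nabla W$ produce $x_*\in\mathcal S$ with $|\nabla W(x_*)-x_*|\le1$. Propose $x\sim\cN(\nabla W(x_*),I)$, reject it if $x\notin\mathcal S$, and otherwise accept it with probability
\[
\exp\bigl(W(x)-W(x_*)-\ip{\nabla W(x_*)}{x-x_*}\bigr).
\]
The accepted point has the required density. On $\mathcal S$ the exponent lies between $-Q$ and $0$, where $Q=2\lambda^{-2}\sum_j\ip{Y_j}{x-x_*}^2$ has mean at most $12a^2/\lambda\le1/2$. The proposal leaves $\mathcal S$ with probability at most $4D'/\varrho^2\le1/36$. By Jensen's inequality, the acceptance probability is at least $e^{-1/2}-1/36>1/2$. This proves the arithmetic bound.\qed

\section{Proof of the lower bound}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Let $X$ be the output divided by $\sigma$, and let $Q$ be the number of evaluations. Let $\gamma$ be the standard Gaussian measure on $\R^D$. Divide $[0,T]$ into $J$ equal intervals $S_1,\ldots,S_J$.

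\emph{The term $\beta\sqrt D$.}
Fix a unit vector $\theta$ and a Borel set $\mathcal A$. For $g=-\delta\theta\one_{S_i}$, the law of $X$ is $\cN(-\beta\theta/J,I)$. Couple this run with the run on $g=0$ by using the same random seed. The two runs agree unless the latter queries $S_i$. Writing $\mathbb P_0$ for the run on $g=0$, we obtain
\[
\mathbb P_0(X\in\mathcal A,\ S_i\text{ is queried})\ge\gamma(\mathcal A)-\gamma(\mathcal A+\beta\theta/J).
\]
Sum over $i$ and let $J\to\infty$. This gives
\[
\E_0[Q\,\one_{\mathcal A}(X)]\ge\beta\int_{\mathcal A}\ip\theta x\,d\gamma(x).
\]
Take $\mathcal A$ to be an orthant and $\theta$ its sign vector divided by $\sqrt D$. Summing over all orthants yields $\E_0Q\ge\beta\sqrt{2D/\pi}$. This already proves the theorem when $\beta\le1$.

\emph{The term $\beta^2$.}
Let $\beta>1$ and $p=1/(2\beta)$. Set $g=\delta s_ie_1$ on $S_i$, where the signs $s_i$ are independent, with mean $p$ under one prior and $-p$ under the other. Each newly revealed sign contributes relative entropy
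\[
p\log\frac{1+p}{1-p}\le\frac83p^2.
\]
By the chain rule and data processing, the relative entropy between the two laws of $X$ is at most $\frac2{3\beta^2}\sup_g\E Q$.

As $J\to\infty$, these laws converge weakly to $\cN(\pm e_1/2,I)$, whose relative entropy is $1/2$. Lower semicontinuity gives $\sup_g\E Q\ge\frac34\beta^2$. The larger of the two bounds is at least $\frac13(\beta\sqrt D+\beta^2)$.\qed

\section{Proof of the energy exchange theorem}\label{app:exchange}

We prove Theorem~\ref{thm:exchange}. Put $\varepsilon=1/\omega$. The bands $\cE$ lie in a fixed ball, and all remainders below are uniform on them. The $y$-marginal of $\mu$ has uniformly bounded density and is supported in a fixed sublevel set $\mathcal Y$ of $H_s$.

\emph{Step 1: one step of the exact flow.}
Let $g(q_s)=\nabla_{q_f}U(q_s,0)$ and $\hat z=z+\varepsilon g(q_s)$. Taylor expansion in $q_f=\varepsilon\operatorname{Re}z$ gives
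\begin{align*}
\dot{\hat z}&=-i\omega\hat z-\tfrac{i\varepsilon}2B\,(\hat z+\overline{\hat z})+\varepsilon\,Dg\,p_s+\cO(\varepsilon^2),\\
\dot p_s&=-\nabla_{q_s}U(q_s,0)-\varepsilon\,Dg^T\operatorname{Re}\hat z+\cO(\varepsilon^2).
\end{align*}
In particular, $\hat z(t)=e^{-i\omega t}\hat z(0)+\cO(\varepsilon)$ on $[0,T]$. Insert this expression into the terms of order $\varepsilon$, after multiplying the first equation by $e^{i\omega t}$.

Every resulting term with a factor $e^{\pm i\omega t}$ or $e^{2i\omega t}$ has an amplitude of order $\varepsilon$ whose time derivative is also of order $\varepsilon$. Integration by parts shows that its integral is $\cO(\varepsilon^2)$. Gr\"onwall's inequality for $y$ then gives
\begin{equation}\label{eq:onestep}
\begin{aligned}
y\circ\phi_t&=\varphi_t(y)+\cO(\varepsilon^2)\qquad(0\le t\le T),\\
\hat z\circ\phi_T&=e^{-i\omega T}\Bigl(\mathrm{Id}-\frac{i\varepsilon}2\int_0^TB\circ\varphi_t\,dt\Bigr)\hat z+\cO(\varepsilon^2).
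\end{aligned}
\end{equation}
Since $B$ is real and symmetric, $|\hat z\circ\phi_T|^2=|\hat z|^2+\cO(\varepsilon^2)$. Theorem~\ref{thm:long} with $F_j=|\hat z|^2/2=I+\cO(\varepsilon)$ proves the first assertion.

\emph{Step 2: a corrected slow variable.}
Fix $\eta>0$. By Assumption~\ref{ass:avg} and the mean ergodic theorem, we can choose a symmetric $C^1$ first integral $\tilde B$ and a time $S$ such that
\[
\|\tilde B-\bar B\|_{L^2(\mathcal Y)}\le\eta,\qquad
\|B_S-\bar B\|_{L^2(\mathcal Y)}\le\eta,\qquad
B_S:=\frac1S\int_0^SB\circ\varphi_s\,ds.
\]
The corrector $\chi=-\frac i2\int_0^S(1-s/S)\,B\circ\varphi_s\,ds$ satisfies
\[
\chi\circ\varphi_T-\chi=\frac i2\int_0^T(B-B_S)\circ\varphi_t\,dt.
\]
For $jT\le\tau\omega$, define
\[
M_j(y)=e^{i\omega jT}\exp\bigl(\tfrac i2\varepsilon jT\,\tilde B(y)\bigr),\qquad
F_j=M_j(y)\bigl(\mathrm{Id}+\varepsilon\chi(y)\bigr)\hat z.
\]
The matrices $M_j$ are unitary. Because $\varepsilon jT\le\tau$, the Lipschitz constants of $M_j$ and $F_j$ are at most $C_\eta$, independently of $\omega$ and $j$. By \eqref{eq:onestep} and the invariance of $\tilde B$,
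\[
F_{j+1}\circ\phi_T-F_j=\frac{i\varepsilon}2\,M_j\Bigl(\int_0^T(\tilde B-B_S)\circ\varphi_t\,dt\Bigr)\hat z+\cO_\eta(\varepsilon^2).
\]
The flow $\varphi_t$ preserves volume on $\mathcal Y$. The $L^2(\mu)$ norm of this defect is therefore at most $C\varepsilon\eta+C_\eta\varepsilon^2$, with $C$ independent of $\eta$.

\emph{Step 3: accumulation.}
For $nT\le\tau\omega$, Theorem~\ref{thm:long} and \eqref{eq:V} give
\[
\|F_n(u_n)-F_0(u_0)\|_2\le C\eta+C_\eta(\varepsilon+\sigma\sqrt\omega).
\]
The function $\tilde B(y)$ has one-step defect $\cO_\eta(\varepsilon^2)$ by \eqref{eq:onestep}. The same theorem gives
\[
\|\tilde B(y(u_n))-\tilde B(y(u_0))\|_2\le C_\eta(\varepsilon+\sigma\sqrt\omega).
\]
Now $F_j=M_jz+\cO_\eta(\varepsilon)$, and $\|e^{iX}-e^{iX'}\|\le\|X-X'\|$ for real symmetric matrices $X,X'$. We can thus replace $\tilde B(y(u_n))$ in $M_n$ first by $\tilde B(y(u_0))$ and then by $\bar B(y(u_0))$. The norm in \eqref{eq:exchange} is at most $C\eta+C_\eta(\varepsilon+\sigma\sqrt\omega)$. Letting $\omega\to\infty$ and then $\eta\to0$ proves \eqref{eq:exchange}.

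The argument includes $\sigma=0$, so the exact trajectory has the same approximation. Since $z$ is bounded on $\cE$, the statement about $I_k$ follows.\qed

\end{document}
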